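# Lyapunov Variables in $H_\infty$ Synthesis: The Trade-off Between Their Number, LMI Size and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract—** The bounded real lemma uses $n(n+1)/2$ Lyapunov variables to bound the $H_\infty$ norm of a system with $n$ states. We show that at relative accuracy $\varepsilon$ far fewer are needed. For every stable pair $(A,B)$ with $m$ inputs we construct an LMI in $(C,D)$ with $O(mn\log(1/\varepsilon))$ auxiliary variables and $O(n\log(n/\varepsilon))$ small blocks. It certifies the norm bound at all frequencies, and the constants do not depend on the poles. Finer meshes reduce the number of variables at the optimal rate: for fixed input and output dimensions, large $n$ and LMI size $S\ge n^4$, the worst-case total number of variables is of exact order $n\min\{n,\,1+\log(1/\varepsilon)/\log S\}$.

For structured synthesis over a bounded set of controllers, with a regularized performance channel, we obtain a matrix inequality which also certifies closed-loop stability. Its number of variables is linear in $n$, up to logarithms of $n$, $1/\varepsilon$ and a condition number. Finally, there are problems with only three controller parameters whose exact LMI formulations, of any size, need at least $(8n)^{1/4}-5$ auxiliary variables.

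**Index Terms—** $H_\infty$ synthesis, bounded real lemma, Lyapunov variables, linear matrix inequality (LMI), bilinear matrix inequality (BMI), semidefinite lift.

## I. INTRODUCTION

This paper determines how many auxiliary variables are needed to write an $H_\infty$ constraint as an LMI of given size and accuracy.

The question comes from structured controller design. Apkarian and Noll [1] attributed the poor scaling of BMI methods to the Lyapunov matrix of the bounded real lemma [2], which has about $n^2/2$ entries however simple the controller is. Their remedy was to abandon that formulation and to compute nonsmooth descent steps from finite sets of frequencies. This leaves two ways of writing an $H_\infty$ bound as a matrix inequality. The bounded real lemma is exact but needs quadratically many variables. A frequency grid needs none, but its size grows like a power of $1/\varepsilon$.

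We describe what lies between these extremes.

1) When the dynamics $(A,B)$ are fixed and stable, the Lyapunov matrix may be replaced by $O(\log(1/\varepsilon))$ matrices of the same shape as $B$ (Theorem 2).
2) For fixed input and output dimensions, large $n$ and size $S\ge n^4$, this construction attains the optimal worst-case trade-off between variables, size and accuracy, up to constant factors (Theorem 1).
3) The construction extends to nonconvex structured synthesis, stability included, over a bounded controller set and with a regularized channel (Theorem 3).
4) Exact LMIs may need a number of auxiliary variables which grows with $n$, even for three controller parameters (Theorem 4). In particular, there is no bound on the number of lifting variables for projected spectrahedra in $\mathbb R^4$.

Earlier work has mostly dealt with the Lyapunov matrix inside the solver. Interior-point methods can eliminate it from the Newton equations [4], and cutting-plane methods use a Hamiltonian test instead [5]. Neither produces a smaller inequality in the design variables. Certified frequency grids are developed in [3]. The generalized KYP lemma [6] localizes the constraint to a band, but keeps full matrix variables.

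On the side of lower bounds, our starting point is the factorization theory of Gouveia, Parrilo and Thomas [7]. Fawzi [8] and Averkov [9] used nonnegative polynomials with prescribed zeros to bound the *block size* of exact representations. We use similar polynomials to bound the *number of variables* of approximate ones. The two quantities behave differently: by a theorem of Scheiderer [10], the sets in Theorem 4 can be represented with blocks of size three. The closest model for a matching pair of bounds with logarithmic dependence on $\varepsilon$ is the polyhedral approximation of the Lorentz cone by Ben-Tal and Nemirovski [11].

Our construction borrows rational Krylov spaces [12], and the use of local expansions on a mesh adapted to the poles, as in multipole methods [13]. Conditions in which the controller is not multiplied by the Lyapunov matrix appear in [14].

Section II fixes the setting and states the trade-off. Section III develops local versions of the bounded real lemma, which are assembled in Section IV. Section V contains the lower bounds.

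### NOTATION

The conjugate transpose of $X$ is $X^H$, and $X\succeq Y$ means that $X-Y$ is positive semidefinite. We write $|\cdot|$ for the Euclidean norm and for the length of an interval, and $\|\cdot\|$ for the largest singular value. A system of LMIs is regarded as one block-diagonal real symmetric LMI. A Hermitian block is converted to a real one of twice the size. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. $H_\infty$ CONSTRAINTS AS MATRIX INEQUALITIES

Consider a real system with $n$ states, $m$ inputs and $p$ outputs,
$$T(s)=D+C\xi(s),\qquad \xi(s)=(sI-A)^{-1}B .$$
The bounded real lemma [2] says that $A$ is Hurwitz and $\|T\|_\infty<1$ if and only if some $X\succ0$ satisfies
$$\begin{bmatrix}A^TX+XA&XB\\B^TX&-I\end{bmatrix}+\begin{bmatrix}C&D\end{bmatrix}^T\begin{bmatrix}C&D\end{bmatrix}\prec0. \tag{1}$$

We first fix $(A,B)$ with $A$ Hurwitz and study
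$$\mathcal B(A,B)=\{(C,D):\|D+C\xi\|_\infty\le1\}.$$
This is the situation in model matching, and in Youla design over a fixed basis, where $(C,D)$ is affine in the controller parameters. General feedback structures are treated in Section IV-B.

An LMI of *size* $S$ with $N$ *auxiliary variables* is an inequality $M(x,y)\succeq0$, where $M$ is an affine map into the real symmetric $S\times S$ matrices and $y\in\mathbb R^N$. Its *shadow* is the closure of $\{x:\exists y,\ M(x,y)\succeq0\}$. Taking the closure makes feasible strict LMIs equivalent to nonstrict ones. With $x=(C,D)$, the LMI is an *$\varepsilon$-description* of $\mathcal B(A,B)$ if its shadow $\mathcal S$ satisfies
$$(1-\varepsilon)\mathcal B(A,B)\subset\mathcal S\subset\mathcal B(A,B).$$
Thus every feasible point meets the specification at all frequencies, and at most a fraction $\varepsilon$ of the performance is lost.

*Example 1. Bounded real lemma.* A Schur complement turns (1) into a $0$-description with $S=n+m+p$ and $N=n(n+1)/2$. □

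*Example 2. Frequency grids.* By inequality (3) below, imposing $\|T(j\omega)\|\le1-\varepsilon$ at $O(n/\varepsilon)$ suitable frequencies gives an $\varepsilon$-description with $N=0$. □

Fix $m$ and $p$. Let $N(n,S,\varepsilon)$ be the least $N$ such that every stable pair $(A,B)$ of order $n$ has an $\varepsilon$-description of size at most $S$ with at most $N$ auxiliary variables.

**Theorem 1:** There are constants $c_1,c_2,n_0>0$, depending only on $m$ and $p$, such that for $n\ge n_0$, $S\ge n^4$ and $0\le\varepsilon\le1/2$,
$$c_1\le\frac{n+N(n,S,\varepsilon)}{n\,\min\left\{n,\ 1+\dfrac{\log(1/\varepsilon)}{\log S}\right\}}\le c_2 .$$

For LMIs of polynomial size, a linear number of variables therefore suffices for all plants precisely when $\varepsilon\ge n^{-O(1)}$. A quadratic number is needed only when $\log(1/\varepsilon)$ is at least of order $n\log n$. The upper bound is proved in Section IV-A and the lower bound in Section V-B.

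## III. LOCAL BOUNDED REAL INEQUALITIES

### A. Preparation

Let $A$ be Hurwitz, with eigenvalues $\lambda_k=-a_k+jb_k$ counted with multiplicity. Let $\mathcal R$ be the class of proper rational matrix functions $f$ for which $\det(sI-A)f(s)$ is polynomial. Define
$$\Theta(s)=\prod_k\frac{s+\bar\lambda_k}{s-\lambda_k},\qquad \varphi(\omega)=\sum_k\frac{2a_k}{|j\omega-\lambda_k|^2},\qquad \Delta(\omega)=\min_k|j\omega-\lambda_k| .$$
Notice that $\int_{\mathbb R}\varphi=2\pi n$.

Apply the maximum principle to $f\in\mathcal R$ in the right half-plane and to $f/\Theta$ in the left half-plane. This gives the first of the relations
$$\|f(s)\|\le\max\{1,|\Theta(s)|\}\,\|f\|_\infty,\qquad |\Theta(s)|^2=\prod_k\Big(1-\frac{4a_k\operatorname{Re}s}{|s-\lambda_k|^2}\Big), \tag{2}$$
and the second is a direct computation.

The rational Bernstein inequality [15] states that $|f'(j\omega)|\le\varphi(\omega)\|f\|_\infty$ for scalar $f\in\mathcal R$. Hence, for matrix functions as well,
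$$\|f(j\omega')-f(j\omega)\|\le\|f\|_\infty\int_\omega^{\omega'}\varphi\qquad(\omega\le\omega'). \tag{3}$$

A *node* is a pair $(s_0,r)$ with $\operatorname{Re}s_0\ge0$ and $r>0$ such that $|\Theta|\le3$ on the disk $|s-s_0|\le5r$. This disk contains no $\lambda_k$, and every $f\in\mathcal R$ is bounded on it by $3\|f\|_\infty$.

Every pair with $\operatorname{Re}s_0\ge5r$ is a node. So is $(j\omega,\rho(\omega))$, where
$$\rho(\omega)=\min\Big\{\frac{\Delta(\omega)}{10},\ \frac1{20\varphi(\omega)}\Big\}.$$
Indeed, on its disk $|s-\lambda_k|\ge|j\omega-\lambda_k|/2$, so (2) gives $|\Theta|^2\le\exp(40\rho\varphi)\le9$.

If $|\omega'-\omega|\le\rho(\omega)$, each distance $|j\omega-\lambda_k|$ changes by at most ten percent. Consequently
$$\rho(\omega)/2\le\rho(\omega')\le2\rho(\omega). \tag{4}$$

### B. Compression at a node

Fix a node and an integer $L\ge0$. If $f(s_0+r\tau)=\sum_lf_l\tau^l$, write
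$$[f]=\begin{bmatrix}f_0&\cdots&f_L\end{bmatrix},\qquad f^{L}(s_0+r\tau)=\sum_{l\le L}f_l\tau^l .$$
Then $[sf]=[f]J$, where $J$ is block bidiagonal, with $s_0I$ on the diagonal and $rI$ above it.

For real matrices $\hat G,\hat E$ with $n+m$ columns put
$$G=\hat G\begin{bmatrix}\xi\\I\end{bmatrix},\qquad E=\hat E\begin{bmatrix}\xi\\I\end{bmatrix}.$$
We compare the global inequality
$$\begin{bmatrix}A^TX+XA&XB\\B^TX&0\end{bmatrix}+\hat G^T\hat G\preceq\hat E^T\hat E,\qquad X\succeq0, \tag{5}$$
with the following local inequality, in which $H$ is Hermitian of size $m(L+1)$ and $\Lambda>0$ is a constant:
$$J^HH+HJ+[G]^H[G]\preceq[E]^H[E],\qquad 0\preceq H\preceq\frac{9\Lambda^2}{r}I . \tag{6}$$

**Lemma 1:** If $X$ satisfies (5) and $\|E\|_\infty\le\Lambda$, then $H=[\xi]^HX[\xi]$ satisfies (6).

*Proof:* From $s\xi=A\xi+B$ we get $[\xi]J=A[\xi]+B[I]$. Multiply (5) on the right by the matrix with block rows $[\xi]$ and $[I]$, and on the left by its adjoint. This gives the first inequality in (6). Clearly $H\succeq0$.

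To bound $H$, write the difference of the two sides of (5) as $W^TW$. Let $P$ be obtained by stacking $G$ and $W\left[\begin{smallmatrix}\xi\\I\end{smallmatrix}\right]$, and let $h=X^{1/2}\xi$. Then
$$E(t)^HE(s)-P(t)^HP(s)=(s+\bar t)\,h(t)^Hh(s). \tag{7}$$
Taking $t=s$ on the imaginary axis shows $\|P\|_\infty\le\Lambda$.

Let $|s-s_0|\le r$. If $\operatorname{Re}s\ge r$, then (7) with $t=s$ gives $\|h(s)\|^2\le\Lambda^2/(2r)$.

Otherwise $|\operatorname{Re}s|\le r$. The disk $|t+\bar s|\le2r$ then contains $s$ and lies in $|t-s_0|\le5r$. On its boundary, (7) gives $\|h(t)^Hh(s)\|\le18\Lambda^2/(2r)$. The function is antiholomorphic in $t$, so the same bound holds at $t=s$.

In both cases $\|h(s)\|^2\le9\Lambda^2/r$. Parseval's identity on the circle $|s-s_0|=r$ now yields $\|H\|=\|\sum_{l\le L}h_lh_l^H\|\le9\Lambda^2/r$. ∎

**Lemma 2:** Let $0<\delta\le1/2$ and $\beta=\delta^{L+1}$. Suppose $|s-s_0|\le\delta r$ and $\operatorname{Re}s\ge0$. Then
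$$\|f(s)-f^L(s)\|\le\beta\|f\|_\infty\qquad(f\in\mathcal R). \tag{8}$$
If (6) holds for some $H$, then also
$$G^L(s)^HG^L(s)\preceq E^L(s)^HE^L(s)+21\beta\Lambda^2I. \tag{9}$$

*Proof:* Cauchy's estimate gives $\|f_l\|\le3\cdot5^{-l}\|f\|_\infty$, which implies (8).

Write $s=s_0+r\tau$, and let $v$ be the block column with entries $I,\tau I,\dots,\tau^LI$. Then $[f]v=f^L(s)$ and $\|v\|^2\le4/3$. Moreover $Jv=sv-r\tau^{L+1}e_L$, where $e_L$ is the last block column of the identity. Hence
$$v^H(J^HH+HJ)v\succeq2\operatorname{Re}(s)\,v^HHv-2r\beta\|H\|\,\|v\|\,I\succeq-21\beta\Lambda^2I .$$
Multiplying the first inequality of (6) by $v^H$ and $v$ gives (9). ∎

### C. Placing the nodes

The poles may be spread over arbitrarily many frequency scales. The next lemma shows that the number of nodes need not depend on this spread.

**Lemma 3:** Let $0<\beta,\delta\le1/2$. There is a nonempty compact set $\Omega\subset\mathbb R$ with $\int_{\mathbb R\setminus\Omega}\varphi\le\beta$ which is covered by $O(\delta^{-1}n\log(n/\beta))$ intervals $|\omega-\omega_i|\le\delta\rho(\omega_i)$.

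*Proof:* Let $\mathcal E$ be the set of all numbers $b_k$ and $b_k+a_k$. Call the components of $\mathbb R\setminus\mathcal E$ *gaps*. Cutting each bounded gap at its midpoint leaves at most $4n$ *pieces*, the two unbounded gaps included. Each piece has one endpoint $\omega_*\in\mathcal E$, and on the piece
$$x:=|\omega-\omega_*|=\operatorname{dist}(\omega,\mathcal E)\le\Delta(\omega).$$

Assign every bounded gap $\Gamma$ to four pieces: its own two halves and, on each side, the piece facing $\Gamma$ of the nearest strictly longer gap. Put $R=64n^2/\beta$ and $R'=4nR$. Let $\Omega$ be the closure of the set of $\omega$ satisfying
$$|\Gamma|/R'\le x\le R'|\Gamma| \tag{10}$$
for some $\Gamma$ assigned to the piece containing $\omega$. Then $\Omega$ is a union of at most $8n$ compact intervals, and $\int_\Omega d\omega/\Delta\le16n\log R'$.

Fix a piece and an index $k$, and let $\mu=|j\omega_*-\lambda_k|$. We claim that $\mu/R\le x\le R\mu$ implies $\omega\in\Omega$.

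Let $\Gamma$ be a longest gap in the convex hull of $\omega_*,b_k,b_k+a_k$. The length of this hull lies between $\mu/2$ and $2\mu$, and also between $|\Gamma|$ and $2n|\Gamma|$. Thus $|\Gamma|/2\le\mu\le4n|\Gamma|$, and (10) holds for $\Gamma$. Let $\Gamma_0$ be the gap containing the piece.

- If $|\Gamma_0|\le|\Gamma|$, then (10) also holds for $\Gamma_0$, because $x\le|\Gamma_0|$. The gap $\Gamma_0$ is assigned to the piece.
- If $|\Gamma_0|>|\Gamma|$, then the hull does not contain $\Gamma_0$, so it ends at $\omega_*$. Hence $\Gamma_0$ is the nearest strictly longer gap on that side of $\Gamma$, and $\Gamma$ is assigned to the piece.

This proves the claim.

On the piece we have $|j\omega-\lambda_k|\ge\max\{x,\mu-x\}\ge\max\{x,\mu\}/2$, and $a_k\le\mu$. So the $k$th term of $\varphi$ is at most $8\mu/\max\{x,\mu\}^2$. Its integral over $x\notin[\mu/R,R\mu]$ is at most $16/R$. Summing over pieces and poles gives $\int_{\mathbb R\setminus\Omega}\varphi\le64n^2/R=\beta$. In particular $\Omega\ne\emptyset$.

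Finally, traverse each interval of $\Omega$ by steps $\omega_{i+1}=\omega_i+\delta\rho(\omega_i)$. By (4), each complete step contributes at least $\delta/2$ to
$$\int_\Omega\frac{d\omega}\rho\le10\int_\Omega\frac{d\omega}\Delta+40\pi n=O(n\log(n/\beta)).$$
The count follows. ∎

## IV. FORMULATIONS WITH FEW LYAPUNOV VARIABLES

### A. Fixed dynamics

Giving each node its own matrix $H$ would make the number of variables grow with the mesh. On the imaginary axis this can be avoided, because all the matrices $[\xi]^HX[\xi]$ depend on the same small part of $X$.

Let $Y=(Y_1,\dots,Y_{2L+1})$ with $Y_i\in\mathbb R^{n\times m}$. At a node with $s_0\in j\mathbb R$, put $s=s_0+r\tau$ and $t=s_0+r\sigma$. Define $H(Y)$ as the matrix whose block $(k,l)$, $0\le k,l\le L$, is the coefficient of $\bar\sigma^k\tau^l$ in
$$-\sum_{i=1}^{2L+1}(s+\bar t)^{i-1}\big(Y_i^T\xi(s)+\xi(t)^HY_i\big). \tag{11}$$
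It is Hermitian and linear in $Y$.

**Lemma 4:** For every symmetric $X$ there is a $Y$ such that $H(Y)=[\xi]^HX[\xi]$ at all nodes on the imaginary axis.

*Proof:* Put $X_0=X$, solve the Lyapunov equations $A^TX_i+X_iA=X_{i-1}$, and let $Y_i=X_iB$. Since $A\xi(s)=s\xi(s)-B$,
$$\xi(t)^HX_{i-1}\xi(s)=(s+\bar t)\,\xi(t)^HX_i\xi(s)-Y_i^T\xi(s)-\xi(t)^HY_i .$$
By iteration, $\xi(t)^HX\xi(s)$ differs from (11) by a multiple of $(s+\bar t)^{2L+1}=r^{2L+1}(\tau+\bar\sigma)^{2L+1}$. This does not affect the coefficients with $k+l\le2L$. ∎

The construction is now as follows.

> **Compressed bounded real lemma**
>
> 1) Choose $L\ge0$ and $0<\delta\le1/2$. Put $\beta=\delta^{L+1}$ and $\varepsilon=13\beta$.
> 2) Take the nodes $(j\omega_i,\rho(\omega_i))$ of Lemma 3.
> 3) At every node impose (6) with $G=T/(1-\varepsilon)$, $E=I$, $\Lambda=1$ and $H=H(Y)$.

Since $[G]$ is linear in $(C,D)$, a Schur complement makes this an LMI in $(C,D,Y)$.

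**Theorem 2:** Let $A$ be Hurwitz and $\varepsilon=13\delta^{L+1}\le1/2$. The compressed bounded real lemma is an $\varepsilon$-description of $\mathcal B(A,B)$ with $(2L+1)mn$ auxiliary variables. It has $O(\delta^{-1}n\log(n/\varepsilon))$ blocks, each of size $O(m(L+1)+p)$.

In particular, $\delta=1/2$ gives $O(mn\log(1/\varepsilon))$ variables and $O(n\log(n/\varepsilon))$ blocks.

*Proof:* If $\|T\|_\infty<1-\varepsilon$, then (1) applied to $G$ gives a solution of (5). By Lemmas 1 and 4 the LMI is feasible.

Conversely, suppose it is feasible. As $E^L=I$, Lemma 2 gives
$$\|G(j\omega)\|\le1+11\beta+\beta\|G\|_\infty\qquad(\omega\in\Omega).$$
Any other frequency is joined to $\Omega$ by an interval whose interior avoids $\Omega$. By (3), the same bound holds there with an additional term $\beta\|G\|_\infty$. Therefore
$$\|G\|_\infty\le\frac{1+11\beta}{1-2\beta}\le\frac1{1-13\beta},$$
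that is, $\|T\|_\infty\le1$. The counts follow from Lemma 3. ∎

*Proof of the upper bound in Theorem 1:* For $\varepsilon=0$ use Example 1. Otherwise take $\delta=S^{-1/8}$ and the least $L\ge0$ with $13\delta^{L+1}\le\varepsilon$. For large $n$ we have $\delta\le1/2$ and
$$L\le8\Big(1+\frac{\log(1/\varepsilon)}{\log S}\Big).$$
If $L\ge n$, use Example 1 again. If $L<n$, Theorem 2 gives $(2L+1)mn$ variables and size $O(n^3S^{1/8}\log S)$, with a constant depending on $m,p$. Since $n^3\le S^{3/4}$, this size is at most $S$ for large $n$. ∎

### B. Structured synthesis

Now consider the standard plant
$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,$$
with $(A,B_2)$ stabilizable and $(C_2,A)$ detectable. In this subsection $x$ and $y$ are the state and the measurement, $A$ may be unstable, and $m=\dim w+\dim u$.

Let $\mathcal K$ be any bounded set of static gains. It encodes the controller structure. Dynamic controllers of fixed order are included by the usual augmentation of the plant [1, Example 5].

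As in [1], we add a small stability channel. Fix $\eta>0$, set $u=Ky+\eta d$, and let $T_\eta(K)$ be the closed-loop map from $(w,d)$ to $(z,\eta y)$. Its diagonal blocks are $T_{w\to z}(K)$ and $\eta^2C_2(sI-A-B_2KC_2)^{-1}B_2$. For each stabilizing $K$, its norm is at least $\|T_{w\to z}(K)\|_\infty$ and tends to this value as $\eta\to0$.

Choose $F$ so that $A_F=A+B_2F$ is Hurwitz, and substitute $u=Fx+v$. We apply Section III to the pair $(A_F,[B_1\ B_2])$, with
$$\hat G:(x,w,v)\mapsto(z,\eta y),\qquad \hat E_K:(x,w,v)\mapsto\big(w,(u-Ky)/\eta\big).$$
Direct computation gives
$$T_\eta(K)E_K=G,\qquad \det E_K(s)=\eta^{-\dim u}\,\frac{\det(sI-A-B_2KC_2)}{\det(sI-A_F)}. \tag{12}$$

The matrices $G(s)$ and $E_K(s)$ have no common null vector when $\operatorname{Re}s\ge0$ or $s=\infty$. Indeed, such a vector has $w=0$, $y=0$ and $u=0$. For finite $s$, its state satisfies $sx=Ax$ and $C_2x=0$, so $x=0$ by detectability. For $s=\infty$ the state is zero as well. Hence $v=0$.

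By compactness there are $0<\Lambda_0\le\Lambda$ such that
$$\Lambda_0^2\le|G(s)e|^2+|E_K(s)e|^2\le\Lambda^2 \tag{13}$$
for all unit vectors $e$, all $K\in\mathcal K$ and all $\operatorname{Re}s\ge0$. With $\lambda_k$ the eigenvalues of $A_F$ and $\lambda_{\max}=\max_k|\lambda_k|$, define the condition number
$$\kappa=\frac{\Lambda}{\Lambda_0}\cdot\frac{\lambda_{\max}}{\min_ka_k}.$$

**Theorem 3:** Under these assumptions let $0<\varepsilon\le1/2$. There are an order $L=O(\log(\kappa/\varepsilon))$ and $O(n\log(n\kappa/\varepsilon))$ nodes with the following property. At each node impose (6) on $\tilde G=G/(1-\varepsilon)$ and $E_K$, with a separate variable $H$. Then, for every $K\in\mathcal K$:

(i) If $K$ is stabilizing and $\|T_\eta(K)\|_\infty<1-\varepsilon$, the system is feasible.

(ii) If the system is feasible, $K$ is stabilizing and $\|T_\eta(K)\|_\infty<1$.

The system has $O(m^2n\log^3(n\kappa/\varepsilon))$ auxiliary variables. It is affine in them, quadratic in $K$, and contains no products of the two.

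*Proof:* The change of variables $(x,w,v)\mapsto(x,w,d)$ is invertible. It transforms (5), written for $\tilde G$ and $E_K$, into the nonstrict form of (1) for $T_\eta(K)/(1-\varepsilon)$. So (i) follows from Lemma 1, for any choice of nodes.

Take $\delta=1/2$, and the least $L$ for which $\beta=2^{-L-1}$ satisfies $84\beta\Lambda^2\le\varepsilon\Lambda_0^2$. Put $R=64n\lambda_{\max}/\beta$. We cover the square
$$Q=\{0\le\operatorname{Re}s\le2R,\ |\operatorname{Im}s|\le R\}$$
by disks $|s-s_0|\le r/2$ belonging to nodes.

Starting from $[-R,R]$, bisect an interval $\mathcal I$ with midpoint $\omega_{\mathcal I}$ as long as $|\mathcal I|>\rho(\omega_{\mathcal I})/4$. This terminates because $\rho$ is continuous and positive.

- For a terminal interval, the node $(j\omega_{\mathcal I},\rho(\omega_{\mathcal I}))$ covers $[0,|\mathcal I|]+j\mathcal I$.
- For a bisected interval, a bounded number of nodes with $r=|\mathcal I|/10$ and $\operatorname{Re}s_0\ge|\mathcal I|/2$ cover $[|\mathcal I|/2,|\mathcal I|]+j\mathcal I$.

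These rectangles exhaust $Q$.

The midpoint of the parent of a terminal interval $\mathcal I$ lies in $\mathcal I$, and $\rho<8|\mathcal I|$ at that point. By (4), $\rho\le32|\mathcal I|$ on $\mathcal I$. So the number of terminal intervals is at most
$$1+32\int_{-R}^R\frac{d\omega}\rho=O\Big(n\log\frac R{\min_ka_k}\Big).$$
There are fewer bisected intervals than terminal ones. This gives the stated counts.

Suppose the system is feasible. In the closed right half-plane, $\|\tilde G\|\le2\Lambda$ and $\|E_K\|\le\Lambda$. For $s\in Q$ and $|e|=1$, relations (8) and (9) therefore give
$$|\tilde G(s)e|^2\le|E_K(s)e|^2+(8+21+3)\beta\Lambda^2 .$$

By (2), $|\Theta(s)|\le3$ for $|s|\ge8n\lambda_{\max}$. Schwarz's lemma at infinity then yields $\|f(s)-f(\infty)\|\le\beta\|f\|_\infty/2$ for $|s|\ge R$ and $f\in\mathcal R$. Hence $\|f(s)-f(jR)\|\le\beta\|f\|_\infty$ on the part of the half-plane outside $Q$. Comparison with the point $jR\in Q$ costs another $(8+2)\beta\Lambda^2$.

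Throughout $\operatorname{Re}s\ge0$ we thus have, using (13),
$$|\tilde Ge|^2\le|E_Ke|^2+42\beta\Lambda^2\le|E_Ke|^2+\frac\varepsilon2\big(|\tilde Ge|^2+|E_Ke|^2\big).$$
If $E_K(s)e=0$, this forces $G(s)e=0$, contrary to (13). So $E_K(s)$ is invertible, and $K$ is stabilizing by (12). The same inequality gives
$$\|T_\eta(K)\|_\infty^2\le(1-\varepsilon)^2\,\frac{1+\varepsilon/2}{1-\varepsilon/2}<1. \qquad ∎$$

## V. LOWER BOUNDS

### A. Preparation

The following lemma is a variant of the factorization theorem in [7], arranged so that the number of variables does not increase.

**Lemma 5:** Suppose a compact set $\mathcal S$ with nonempty interior is the shadow of an LMI of size at most $S$ with at most $N$ auxiliary variables. Then there is an LMI $M\succeq0$, of size at most $S+1$ and with at most $N$ auxiliary variables, such that:

(i) its solution set $\Sigma$ is compact and projects onto $\mathcal S$;

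(ii) every affine function $\ell\ge0$ on $\mathcal S$ satisfies $\ell(x)=\operatorname{Tr}(VM(x,y)V)$ identically in $(x,y)$, for some $V\succeq0$.

*Proof:* Among the LMIs satisfying the hypothesis, choose one which minimizes size plus number of variables.

Its solution set $\Sigma$ has an interior point. Otherwise $\Sigma$ would satisfy a linear equation, necessarily involving $y$, and a variable could be eliminated. At an interior point $M\succ0$. Otherwise a null vector there would be a null vector of $M$ everywhere, and the size could be reduced.

Suppose $\Sigma$ is unbounded. Since $\mathcal S$ is bounded, $\Sigma$ has a recession direction $(0,y_0)\ne0$. The linear part of $M$ takes a value $M_0\succeq0$ there. If $M_0=0$, a variable can be dropped.

If $M_0\ne0$, compress $M$ to $\ker M_0$, which is nontrivial because $\mathcal S$ is bounded. The compressed LMI is strictly feasible and holds on $\Sigma$. Each of its strict solutions $(x,y)$ satisfies $M(x,y+ty_0)\succ0$ for large $t$. So it has the same shadow and smaller size. Both cases contradict minimality, which proves (i).

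By semidefinite duality under strict feasibility, $\ell=\operatorname{Tr}(ZM)+c$ with $Z\succeq0$ and $c\ge0$. Append the constant block $1$ to $M$ and take $V=\operatorname{diag}(Z,c)^{1/2}$. ∎

Given affine functions $\ell_a\ge0$ on $\mathcal S$, with matrices $V_a$ as in (ii), define
$$\ell_{ab}(x,y)=\operatorname{Tr}\big(V_aM(x,y)V_b\big).$$
These functions are affine, $\ell_{ab}=\ell_{ba}$, and $\ell_{aa}=\ell_a$. On $\Sigma$ we have $M\succeq0$, and therefore
$$\ell_{ab}^2\le\ell_a\ell_b,\qquad\qquad \ell_a(x)=0\ \Rightarrow\ M(x,y)V_a=0. \tag{14}$$

Both lower bounds use plants with all poles at $-1$. Put
$$\zeta=\frac{1-s}{1+s},\qquad t=\frac{\zeta+\zeta^{-1}}2 .$$
As $s$ runs through the extended imaginary axis, $|\zeta|=1$ and $t$ runs through $[-1,1]$. If $f$ is a real polynomial of degree at most $\nu$, then $\zeta^\nu f(t)$ is a polynomial in $\zeta$ of degree at most $2\nu$, and
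$$\|\zeta^\nu f(t)\|_\infty=\max_{[-1,1]}|f| .$$

### B. Finite accuracy

Let $A$ have characteristic polynomial $(s+1)^n$. Let the first column of $B$ be a cyclic vector of $A$, and let the other columns vanish. Then $\mathcal B(A,B)$ is compact, and $T_{11}$ can be any real polynomial in $\zeta$ of degree at most $n$.

**Proposition 1:** Let $S\ge n\ge8$, let $1\le L\le n/5$ be an integer, and let $\varepsilon<S^{-76L}$. Every $\varepsilon$-description of this set $\mathcal B(A,B)$, of size at most $S$ and with $N$ auxiliary variables, satisfies
$$1+p(n+m)+N>nL/48 .$$

*Proof:* We show that many of the functions $\ell_{ab}$ are linearly independent. Put $\nu=\lfloor n/2\rfloor$ and $q=\lfloor\nu/(2L)\rfloor\ge1$. Apply Lemma 5 to the shadow, with
$$\ell_a(T)=1-\operatorname{Re}\big(\zeta^{-\nu}T_{11}\big)\big|_{\zeta=\exp(j\arccos a)},\qquad a\in[-1,1].$$

*1) Polynomials with prescribed zeros.* Let $c_1,\dots,c_q$ be the zeros of the Chebyshev polynomial $\mathsf T_q(t)=2^{q-1}\prod_i(t-c_i)$. They are at least $4/q^2$ apart and at distance at least $1/q^2$ from $\pm1$. So the intervals $\mathcal I_i=[c_i-q^{-3},c_i+q^{-3}]$ are disjoint and lie in $[-1,1]$.

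For any $\theta_i\in\mathcal I_i$, the polynomial $g(t)=2^{q-3}\prod_i(t-\theta_i)$ satisfies
$$|g|\le1\ \text{ on }[-1,1],\qquad |g(t)|\ge|t-\theta_i|/8\ \text{ on }\mathcal I_i. \tag{15}$$

For the first bound, let $c_i$ be the zero nearest to $t$. For $k\ne i$ we have $|t-\theta_k|\le(1+\frac1{2q})|t-c_k|$, and these factors multiply to at most $2$. Since $|\mathsf T_q'|\le q^2$,
$$4|g(t)|\le2\Big(|\mathsf T_q(t)|+q^{-3}\Big|\frac{\mathsf T_q(t)}{t-c_i}\Big|\Big)\le4 .$$

For the second bound, use $|t-\theta_k|\ge(1-\frac1{2q})|c_i-c_k|$ for $k\neq i$. These factors multiply to at least $1/2$, and $|\mathsf T_q'(c_i)|\ge1$.

*2) Basic points.* Put $h=(S+1)^2$. In each $\mathcal I_i$ take $h+L$ points with mutual distances at least $\sigma=q^{-3}/(h+L)$. Among their matrices $V_a$, choose a basis of the span with maximal volume, and call the corresponding points *basic*. There are at most $h$ of them. By Cramer's rule, each of the matrices $V_a$ is a combination of the basic ones with coefficients in $[-1,1]$. Select nonbasic points $a_{i,0},\dots,a_{i,L-1}$ in $\mathcal I_i$.

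*3) Test systems.* Consider the triples $\alpha=(i,k,l)$ with $1\le i\le q$, $k,l\ge0$ and $k+l\le L-1$, in lexicographic order. Their number is $R=qL(L+1)/2$. Put $a_\alpha=a_{i,k}$.

We define recursively a polynomial $g_\alpha$ and a basic point $b_\alpha\in\mathcal I_i$. The polynomial $g_\alpha$ is a product of $L$ polynomials as in (15). Its $L$ zeros in each interval are chosen as follows.

- In $\mathcal I_{i'}$ with $i'\ne i$, they are $a_{i',0},\dots,a_{i',L-1}$.
- In $\mathcal I_i$, they are the $a_{i,k'}$ with $k'<k$, the $b_{(i,k,l')}$ with $l'<l$, and $L-k-l$ copies of a basic point.

Then $\deg g_\alpha^2\le\nu$, $|g_\alpha|\le1$ on $[-1,1]$, and $|g_\alpha(a_\alpha)|\ge(\sigma/8)^L$.

The system with $T_{11}=(1-\varepsilon)\zeta^\nu(1-g_\alpha(t)^2)$ and all other entries zero belongs to the shadow. Let $z_\alpha\in\Sigma$ lie above it. Then
$$\ell_a(z_\alpha)=\varepsilon+(1-\varepsilon)g_\alpha(a)^2\in[g_\alpha(a)^2,1]. \tag{16}$$
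Expand one factor $V_{a_\alpha}$ of $\ell_{a_\alpha a_\alpha}$ in the basis of step 2. This shows that some basic point $b_\alpha\in\mathcal I_i$ satisfies
$$|\ell_{a_\alpha b_\alpha}(z_\alpha)|\ge\mu:=(\sigma/8)^{2L}/h .$$
This choice completes the recursion.

*4) Rank.* Let $Q$ be the $R\times R$ matrix with entries $Q_{\alpha\alpha'}=\ell_{a_\alpha b_\alpha}(z_{\alpha'})$. Its rows come from affine functions of $(x,y)$, so
$$\operatorname{rank}Q\le1+p(n+m)+N .$$
By (14) and (16), its entries have modulus at most $1$. If $\alpha'>\alpha$, then $g_{\alpha'}$ vanishes at $a_\alpha$ or at $b_\alpha$, so $|Q_{\alpha\alpha'}|\le\sqrt\varepsilon$.

Setting these entries to zero gives a triangular matrix $Q_0$ with
$$|\det Q_0|\ge\mu^R,\qquad\|Q_0\|\le R,\qquad\|Q-Q_0\|\le R\sqrt\varepsilon .$$
Suppose $\operatorname{rank}Q\le R/2$. Then at least $R/2$ singular values of $Q_0$ are at most $R\sqrt\varepsilon$. Hence $\mu^R\le R^R\varepsilon^{R/4}$, that is, $\varepsilon\ge(\mu/R)^4$.

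As $S\ge n\ge8$, we have $h+L\le S^3$, $\sigma/8\ge S^{-7}$ and $R\le S^2$. So $\mu/R\ge S^{-14L-5}\ge S^{-19L}$, which contradicts $\varepsilon<S^{-76L}$. Therefore
$$\operatorname{rank}Q>R/2\ge qL^2/4\ge\nu L/16\ge nL/48. \qquad ∎$$

*Proof of the lower bound in Theorem 1:* Take
$$L=\Big\lfloor\min\Big\{\frac n5,\ \frac{\log(1/\varepsilon)}{77\log S}\Big\}\Big\rfloor .$$
If $L\ge1$, apply Proposition 1. If $L=0$, then $\log(1/\varepsilon)/\log S<77$, and the trivial bound $n+N\ge n$ suffices. ∎

### C. Three controller parameters

In Proposition 1 all of $(C,D)$ is free. Structured controllers usually have few parameters, and one might hope that the number of auxiliary variables is then bounded independently of $n$. For exact LMIs this is false.

Let $n=2\nu\ge8$, and let $\mathcal P_\nu$ be the space of real polynomials of degree at most $\nu$. For $f\in\mathcal P_\nu$ consider
$$T_x=\zeta^\nu\big(1-f(t)+x_1t+x_2t^2+x_3t^3\big).$$
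This is a scalar model-matching problem $T_x=P_{11}+P_{12}K$ for a stable plant of order at most $n$. Here $P_{12}=\zeta^{\nu-3}$, and $K=\sum_ix_i\zeta^3t^i$ combines three fixed stable filters. Put
$$\mathcal S_f=\{(x,\gamma)\in\mathbb R^4:\|T_x\|_\infty\le\gamma\le2\}.$$
By the bounded real lemma, $\mathcal S_f$ is the shadow of an LMI for $f$ near $t^4$.

**Theorem 4:** There is an open ball $\mathcal O\subset\mathcal P_\nu$ around $t^4$ such that, for almost every $f\in\mathcal O$, every LMI with shadow $\mathcal S_f$ has more than $(8n)^{1/4}-5$ auxiliary variables, whatever its size.

*Proof:* The functions
$$\ell_a^f(x,\gamma)=\gamma-1+f(a)-x_1a-x_2a^2-x_3a^3,\qquad a\in[-1,1],$$
are nonnegative on $\mathcal S_f$.

*1) Two nearby frequencies can be active together.* Let $\psi$ be the cubic Hermite interpolant of $f$ at $a,a,b,b$. For $t\in[-1,1]$,
$$f(t)-\psi(t)=\tfrac1{24}f^{(4)}(\theta)\,(t-a)^2(t-b)^2$$
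for some $\theta\in[-1,1]$. Choose $\mathcal O$ and an interval $\mathcal I_0$ around $0$ so small that, for $f\in\mathcal O$ and $a,b\in\mathcal I_0$,
$$0\le f-\psi\le3/2\ \text{ on }[-1,1],\qquad|\psi(0)|\le1/4 .$$
Take $\gamma=1-\psi(0)$, and let $x$ consist of the other coefficients of $\psi$. Then $\zeta^{-\nu}T_x=\gamma-(f-\psi)$ takes its values in $[-\gamma,\gamma]$ on the imaginary axis. We have found a point of $\mathcal S_f$ with $\ell_a^f=\ell_b^f=0$. As $\gamma<2$, the compact set $\mathcal S_f$ also has nonempty interior.

*2) An analytic family of LMIs.* Suppose that the $f\in\mathcal O$ admitting at most $N$ auxiliary variables do not form a null set. For each size and each number of variables, the set of $f$ admitting an LMI with properties (i) and (ii) of Lemma 5 is semialgebraic, by the Tarski–Seidenberg theorem. One of these countably many sets, with at most $N$ variables, must have interior points. After decreasing $N$ we may assume it has exactly $N$ variables.

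A semialgebraic family of nonempty sets has a semialgebraic selection, and semialgebraic maps are analytic off a nowhere dense set [16]. So we can choose $M^f$ and $V_a^f$ analytic in $(f,a)$ on an open box $\mathcal O'\times\mathcal I$, with $\mathcal I\subset\mathcal I_0$ an interval.

Regard affine functions of $(x,\gamma,y)$ as linear functions of $z=(z_0,x,\gamma,y)\in\mathbb R^{N+5}$. Define
$$U_a^f=\{z:M^f(z)V_a^f=0\}.$$
After shrinking the box, these subspaces have constant dimension. Their orthogonal projectors $\Pi_a^f$ are then analytic, and
$$\ell_{ab}^f\circ\Pi_a^f=0 \tag{17}$$
for all $f\in\mathcal O'$ and $a,b\in\mathcal I$.

*3) Differentiation with respect to the plant.* Fix $f\in\mathcal O'$, and let $\partial_v$ denote the derivative in the direction $v\in\mathcal P_\nu$. The linear map $v\mapsto\partial_v\Pi_a^f$ takes values in a tangent space of a Grassmannian of $\mathbb R^{N+5}$. Its rank is therefore at most $r=\lfloor(N+5)^2/4\rfloor$. Let $Z_a\subset\mathcal P_\nu^*$ be its row space, that is, the annihilator of its kernel. Then $\dim Z_a\le r$.

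Lift the point of step 1 to a solution $z(a,b)$ of the LMI, with $z_0=1$. These lifts are bounded, and $z(a,b)\in U_a^f\cap U_b^f$ by (14). Define $\Phi_{ab}\in\mathcal P_\nu^*$ by
$$\Phi_{ab}(v)=(\partial_v\ell_{ab}^f)(z(a,b)).$$
Differentiating (17) shows that $\Phi_{ab}(v)=0$ whenever $\partial_v\Pi_a^f=0$. By symmetry,
$$\Phi_{ab}\in Z_a\cap Z_b. \tag{18}$$
On the other hand $(\partial_v\ell_{cc}^f)(z)=v(c)z_0$. Since the lifts are bounded,
$$\Phi_{ab}(v)\to v(c)\qquad\text{as }(a,b)\to(c,c),\ c\in\mathcal I. \tag{19}$$

*4) Dimension count.* The $Z_a$ are the row spaces of an analytic matrix function. So a sum of $k$ of them has its maximal dimension outside the zero set of a nonzero analytic function on $\mathcal I^k$. It follows that
$$e_k=\dim\big(Z_a\cap(Z_{b_1}+\dots+Z_{b_k})\big)$$
is constant for $(a,b_1,\dots,b_k)$ outside such a zero set. These generic values satisfy $0=e_0\le e_1\le\dots\le r$. Hence $e_k=e_{k+1}$ for some $k\le r$.

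Fix $b_1,\dots,b_k$ so that $(a,b_1,\dots,b_k)$ and $(a,b_1,\dots,b_k,b)$ are generic for a dense set of pairs $(a,b)$. Put $Z=Z_{b_1}+\dots+Z_{b_k}$. For those pairs,
$$Z_a\cap Z_b\subset Z_a\cap(Z+Z_b)=Z_a\cap Z\subset Z .$$
By (18) and (19), $Z$ contains the evaluation at every $c\in\mathcal I$. These evaluations span $\mathcal P_\nu^*$. Consequently
$$\frac n2<\nu+1\le\dim Z\le r^2\le\frac{(N+5)^4}{16},$$
so $N>(8n)^{1/4}-5$. For every smaller $N$, the corresponding $f$ form a null set. ∎

## VI. CONCLUSION

The quadratic number of Lyapunov variables, which motivated the nonsmooth approach of [1], is not needed at finite accuracy. For fixed stable dynamics, each additional bit of accuracy costs a bounded number of variables per state and input. Theorem 1 gives the optimal worst-case rate at which these variables can be exchanged for LMI size. With logarithmic dependence on a condition number, a nearly linear count also holds for structured synthesis, stability included.

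These results concern the size of formulations. We have not optimized the constants, studied the numerical conditioning of (11), or run experiments. The problem in Theorem 3 remains nonconvex in $K$, and the lower bounds apply to LMIs, not to arbitrary BMIs. We do not know the sharp exponent in Theorem 4, nor the sharp dependence on $m$ and $p$ in Theorem 1.
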